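# A short proof of the consistency of iSCAD-penalized MLEs for Erlang mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yin, Lin, Huang and Yuan (2019) study the consistency of iSCAD-penalized maximum likelihood estimators for left-truncated Erlang mixtures. We give a short, elementary consistency proof for a fixed finite list of candidate shapes that contains the true ones. If the tuning parameter satisfies $\lambda\to0$, the estimated weights and scale converge almost surely. If also $n\lambda\to\infty$, then almost surely the selected components, and hence the order, are correct for all large $n$. No bounds on the scale are assumed. An example shows that $\lambda\to0$ alone does not suffice for the order.

*Keywords:* Erlang mixture; iSCAD penalty; Order selection; Strong consistency

## 1. Introduction

Fix positive integers $\gamma_1<\dots<\gamma_m$. An Erlang mixture with these candidate shapes has density

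$$\sum_{j=1}^m\alpha_j\,g(x;\gamma_j,\theta),\qquad g(x;\gamma,\theta)=\frac{x^{\gamma-1}e^{-x/\theta}}{\theta^{\gamma}(\gamma-1)!},\quad x>0, \tag{1.1}$$

where $\boldsymbol\alpha$ is a probability vector and $\theta>0$ is a common scale. Its order is the number of nonzero weights. When such mixtures are fitted to insurance losses, the list of shapes is deliberately long and the superfluous components have to be removed; see Lee and Lin (2010) and Verbelen et al. (2015). Yin and Lin (2016) introduced the iSCAD penalty for this purpose. The main result of Yin et al. (2019) is that the resulting estimators of the weights, the scale and the order are consistent.

Parameter consistency for mixtures is usually proved by Wald's method, which is reviewed by Chen (2017). The order is usually handled by a separate analysis of the local geometry of the model, as in Keribin (2000) and Gassiat and van Handel (2013). For a logarithmic penalty on the weights, the closest other work is that of Huang et al. (2017), who treat Gaussian mixtures on a compact parameter set through a locally conic parametrization. An ordinary quadratic expansion is not enough for (1.1) either. Indeed,
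$$\theta\,\partial_\theta g(x;\gamma,\theta)=\gamma\{g(x;\gamma+1,\theta)-g(x;\gamma,\theta)\},$$
so the Fisher information can be singular.

The proof below needs no expansion, convergence rate or uniform law of large numbers. Rounding the parameter to a grid of mesh $1/n$ lowers the log-likelihood by at most a constant, whatever the data. Markov's inequality on this grid gives a single bound, which both proves parameter consistency and forces the superfluous weights below the threshold of the penalty. A direct comparison then shows that these weights vanish. Two ideas are borrowed. Applying Markov's inequality to square roots of likelihood ratios over a discrete set is a standard device; see Barron and Cover (1991) and Wong and Shen (1995). Comparing the slope of the penalty with that of the likelihood comes from Fan and Li (2001).

Only the first two pages of Yin et al. (2019) were available to us. They give the model, the penalty, the condition $\lambda\to0$ and the three conclusions, but not the formal statements, so we could not compare hypotheses line by line. We prove all three conclusions almost surely, for every global maximizer and with the scale unrestricted. For the order we also assume $n\lambda\to\infty$, which does not appear on those pages. This covers $\lambda=cn^{-\beta}$ for all $c>0$ and $0<\beta<1$. Some such assumption is unavoidable: Example 3.6 shows that the conclusion can fail unless $n\lambda\log(1/\lambda)\to\infty$. We do not treat the narrow range between these two conditions.

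Section 2 defines the penalty and the estimators. Section 3 contains the results and their proofs.

## 2. The iSCAD penalty

Let $\lambda=\lambda_n\in(0,1)$ tend to $0$, and put $a=m/(m-\lambda)$, $\varepsilon=\lambda^{3/2}$ and $\tau=a\lambda$. The penalty of Yin and Lin (2016) is

$$P_\lambda(t)=\lambda\Big\{\log\frac{t+\varepsilon}{\varepsilon}-\frac{t^2}{2}+\Big(\tau-\frac1{\tau+\varepsilon}\Big)t\Big\},\qquad 0\le t\le\tau,$$

continued by the constant $p=P_\lambda(\tau)$ for $t>\tau$. On $[0,\tau]$ its derivative $\lambda\{(t+\varepsilon)^{-1}-(\tau+\varepsilon)^{-1}+\tau-t\}$ is nonnegative and decreasing. Since $P_\lambda(0)=0$, it follows that

$$p\min(t/\tau,1)\le P_\lambda(t)\le p,\qquad t\ge0. \tag{2.1}$$

Moreover $\tau\sim\lambda$ and $p\sim\frac12\lambda\log(1/\lambda)$, so

$$\tau\to0,\qquad p\to0,\qquad p/\tau\to\infty. \tag{2.2}$$

The function $t\log(1/t)$ increases on $(0,1/e)$. Hence $C/n\le\lambda<1/e$ implies $n\lambda\log(1/\lambda)\ge C\log(n/C)$ for any $C>0$, and therefore

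$$np/\log n\to\infty\quad\text{if } n\lambda\to\infty. \tag{2.3}$$

Now let the data be left truncated at a known point $l\ge0$, where $l=0$ means no truncation. The density of an observation is

$$h(x;\boldsymbol\phi)=\sum_{j=1}^m\pi_j\,g_j(x;\theta),\qquad g_j(x;\theta)=\frac{x^{\gamma_j-1}e^{-(x-l)/\theta}}{c_j(\theta)},\quad x>l, \tag{2.4}$$

with normalizing constants

$$c_j(\theta)=\int_0^\infty(l+y)^{\gamma_j-1}e^{-y/\theta}\,dy=\sum_{k=1}^{\gamma_j}\frac{(\gamma_j-1)!}{(\gamma_j-k)!}\,l^{\gamma_j-k}\theta^k. \tag{2.5}$$

Here $\boldsymbol\phi=(\boldsymbol\pi,\theta)$ ranges over $\Delta\times(0,\infty)$, where $\Delta$ is the closed probability simplex in $\mathbb R^m$. The weights in (1.1) are recovered by normalizing the numbers $\pi_j/\int_l^\infty g(x;\gamma_j,\theta)\,dx$. Thus $\boldsymbol\alpha$ is a continuous function of $\boldsymbol\phi$ and has the same zero entries as $\boldsymbol\pi$.

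Let $X_1,X_2,\dots$ be independent with density $h(\cdot\,;\boldsymbol\phi_0)$, where $\boldsymbol\phi_0=(\boldsymbol\pi_0,\theta_0)$. Write $S=\{j:\pi_{0j}>0\}$, so that the true order is $m_0=|S|$. A penalized MLE $\hat{\boldsymbol\phi}=(\hat{\boldsymbol\pi},\hat\theta)$ is any maximizer over $\Delta\times(0,\infty)$ of

$$\ell_n(\boldsymbol\phi)-n\sum_{j=1}^mP_\lambda(\pi_j),\qquad\text{where }\ \ell_n(\boldsymbol\phi)=\sum_{i=1}^n\log h(X_i;\boldsymbol\phi). \tag{2.6}$$

The factor $n$ is the usual normalization, as in Fan and Li (2001). The estimated order is $\hat m=\#\{j:\hat\pi_j>0\}$.

## 3. Main results

Throughout, "eventually" means "almost surely, for all sufficiently large $n$".

By (2.5), $c_j$ is a nonnegative combination of $\theta,\dots,\theta^{\gamma_m}$, so $1\le\theta c_j'(\theta)/c_j(\theta)\le\gamma_m$. The logarithmic derivative of $h$ in $\theta$ is a weighted average of those of the $g_j$. Hence

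$$\frac{x-l}{\theta}-\gamma_m\ \le\ \frac{\partial\log h(x;\boldsymbol\phi)}{\partial\log\theta}\ \le\ \frac{x-l}{\theta}-1. \tag{3.1}$$

Both lemmas below rest on this inequality. Let $\mu=E(X_1-l)\in(0,\infty)$, choose an integer $B$ with $e^{-B}<\mu/\gamma_m\le\mu<e^B$, and define the compact set $\mathcal K=\Delta\times[e^{-B},e^B]$.

**Lemma 3.1.** *A penalized MLE exists for every $n$, and eventually every penalized MLE lies in $\mathcal K$.*

**Proof.** Let $\bar Y=n^{-1}\sum_i(X_i-l)>0$. Summing (3.1) over the sample shows that, for each $\boldsymbol\pi$, the continuous function (2.6) is strictly increasing in $\theta$ for $\theta<\bar Y/\gamma_m$ and strictly decreasing for $\theta>\bar Y$. Its maximum is therefore attained, and only on the compact set $\Delta\times[\bar Y/\gamma_m,\bar Y]$. Finally, $\bar Y\to\mu$ almost surely. ∎

For $\boldsymbol\phi\in\mathcal K$ define the rounded parameter $\boldsymbol\phi^*\in\mathcal K$ by

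$$\pi_j^*=\frac{\lceil n\pi_j\rceil}{\sum_k\lceil n\pi_k\rceil},\qquad \log\theta^*=\frac{\lceil n\log\theta\rceil}{n}.$$

It takes at most $(n+1)^m(2Bn+1)$ values, and $\boldsymbol\phi^*-\boldsymbol\phi\to0$ uniformly on $\mathcal K$. Define also the Hellinger affinity

$$\rho(\boldsymbol\phi)=\int_l^\infty\sqrt{h(x;\boldsymbol\phi)\,h(x;\boldsymbol\phi_0)}\,dx .$$

By the Cauchy–Schwarz inequality, $0<\rho\le1$, and $\rho=1$ only if the two densities coincide. The same inequality gives $|\rho(\boldsymbol\phi)-\rho(\boldsymbol\psi)|^2\le\int|h(x;\boldsymbol\phi)-h(x;\boldsymbol\psi)|\,dx$. Pointwise convergence of densities implies $L^1$ convergence (Scheffé's lemma), so $\rho$ is continuous.

**Lemma 3.2.** *Eventually, for all $\boldsymbol\phi\in\mathcal K$ simultaneously,*

$$\ell_n(\boldsymbol\phi)-\ell_n(\boldsymbol\phi_0)\le(2m+7)\log n+2n\log\rho(\boldsymbol\phi^*). \tag{3.2}$$

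**Proof.** The derivative in (3.1) is at least $-\gamma_m$, so raising $\theta$ to $\theta^*$ lowers $\log h$ by at most $\gamma_m/n$. Since $\sum_k\lceil n\pi_k\rceil\le n+m$, we have $\pi_j\le(1+m/n)\pi_j^*$ for all $j$. Replacing $\boldsymbol\pi$ by $\boldsymbol\pi^*$ therefore lowers $\log h$ by at most $m/n$. Thus

$$\ell_n(\boldsymbol\phi)\le\ell_n(\boldsymbol\phi^*)+m+\gamma_m. \tag{3.3}$$

For a fixed parameter $\boldsymbol\psi$, the variable $\exp\{[\ell_n(\boldsymbol\psi)-\ell_n(\boldsymbol\phi_0)]/2\}$ has mean $\rho(\boldsymbol\psi)^n$. By Markov's inequality,

$$\Pr\{\ell_n(\boldsymbol\psi)-\ell_n(\boldsymbol\phi_0)>(2m+6)\log n+2n\log\rho(\boldsymbol\psi)\}\le n^{-m-3}.$$

The union of these events over the $O(n^{m+1})$ values of $\boldsymbol\phi^*$ has probability $O(n^{-2})$. By the Borel–Cantelli lemma, eventually none of them occurs. Together with (3.3), this gives (3.2) once $\log n\ge m+\gamma_m$. ∎

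**Theorem 3.3 (weights and scale).** *In the setting of Section 2, if $\lambda\to0$, then every sequence of penalized MLEs satisfies $\hat{\boldsymbol\pi}\to\boldsymbol\pi_0$ and $\hat\theta\to\theta_0$ almost surely. The corresponding weights $\hat{\boldsymbol\alpha}$ in (1.1) also converge almost surely to their true values.*

**Proof.** Comparing the values of (2.6) at $\hat{\boldsymbol\phi}$ and $\boldsymbol\phi_0$ and applying the two lemmas, we obtain eventually

$$n\sum_{j=1}^m\{P_\lambda(\hat\pi_j)-P_\lambda(\pi_{0j})\}\le(2m+7)\log n+2n\log\rho(\hat{\boldsymbol\phi}^*). \tag{3.4}$$

The left side is at least $-nmp$, and $p\to0$. Dividing by $n$ gives $\rho(\hat{\boldsymbol\phi}^*)\to1$. Every limit point $\boldsymbol\phi$ of $\hat{\boldsymbol\phi}$ in the compact set $\mathcal K$ thus has $\rho(\boldsymbol\phi)=1$, so $h(\cdot\,;\boldsymbol\phi)=h(\cdot\,;\boldsymbol\phi_0)$.

By (2.4), $h(x;\boldsymbol\phi)$ is $e^{-(x-l)/\theta}$ times a nonzero polynomial with coefficients $\pi_j/c_j(\theta)$. Its exponential rate of decay determines $\theta$, and the coefficients then determine $\boldsymbol\pi$. So $\boldsymbol\phi_0$ is the only limit point. The claim for $\hat{\boldsymbol\alpha}$ follows by continuity. ∎

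**Theorem 3.4 (order).** *In the setting of Section 2, if $\lambda\to0$ and $n\lambda\to\infty$, then every sequence of penalized MLEs eventually satisfies $\{j:\hat\pi_j>0\}=S$. In particular, $\hat m=m_0$ eventually.*

**Proof.** By Theorem 3.3, eventually both $\hat\pi_k$ and $\pi_{0k}$ exceed $\tau$ for every $k\in S$. No true component is then lost, and the terms of (3.4) indexed by $S$ vanish.

Fix $j\notin S$. Since $\rho\le1$, (3.4) and (2.3) give $nP_\lambda(\hat\pi_j)\le(2m+7)\log n<np$ eventually. By (2.1), this forces $\hat\pi_j<\tau$ and

$$P_\lambda(\hat\pi_j)\ge(p/\tau)\,\hat\pi_j. \tag{3.5}$$

Form $\tilde{\boldsymbol\phi}$ from $\hat{\boldsymbol\phi}$ by transferring the whole weight $\hat\pi_j$ to one component in $S$. The penalty of that component remains $p$. Since $\hat{\boldsymbol\phi}$ maximizes (2.6), and since $h(x;\hat{\boldsymbol\phi})\le h(x;\tilde{\boldsymbol\phi})+\hat\pi_jg_j(x;\hat\theta)$ and $\log(1+u)\le u$,

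$$nP_\lambda(\hat\pi_j)\le\ell_n(\hat{\boldsymbol\phi})-\ell_n(\tilde{\boldsymbol\phi})\le\hat\pi_j\sum_{i=1}^n\frac{g_j(X_i;\hat\theta)}{h(X_i;\tilde{\boldsymbol\phi})}. \tag{3.6}$$

The scale is common to all components, so the exponential factor cancels in this ratio. Eventually, for all $x>l$,

$$\frac{g_j(x;\hat\theta)}{h(x;\tilde{\boldsymbol\phi})}\le\frac{x^{\gamma_j-1}/c_j(\hat\theta)}{\sum_{k\in S}\hat\pi_k\,x^{\gamma_k-1}/c_k(\hat\theta)}\le2\,\frac{g_j(x;\theta_0)}{h(x;\boldsymbol\phi_0)}.$$

The second inequality holds because each of the finitely many coefficients $1/c_j(\hat\theta)$ and $\hat\pi_k/c_k(\hat\theta)$, $k\in S$, converges to its positive value at $\boldsymbol\phi_0$.

The variables $g_j(X_i;\theta_0)/h(X_i;\boldsymbol\phi_0)$ are i.i.d. with mean $1$. By the strong law of large numbers, the sum in (3.6) is eventually at most $3n$. Now (3.5) and (3.6) give

$$(p/\tau)\,\hat\pi_j\le3\,\hat\pi_j .$$

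Since $p/\tau\to\infty$ by (2.2), we conclude that $\hat\pi_j=0$ eventually. ∎

This completes the proof of consistency. We close with two by-products and an example concerning the tuning condition.

**Remark 3.5.** (a) The exceptional null sets above do not depend on $\lambda$. Both theorems therefore hold for a data-dependent $\lambda$ that satisfies their conditions almost surely.

(b) Under the conditions of Theorem 3.4, $\hat{\boldsymbol\phi}$ is eventually an unpenalized MLE for the model containing only the true shapes. Indeed, its total penalty is $nm_0p$, and no parameter supported in $S$ has a larger one. Hence no such parameter has a larger likelihood.

**Example 3.6.** *Let $l=0$, $m=2$, $(\gamma_1,\gamma_2)=(1,3)$, $\boldsymbol\pi_0=(1,0)$ and $\theta_0=1$. Suppose that $\lambda\to0$ is deterministic and that $n\lambda\log(1/\lambda)$ does not tend to infinity. Then $\Pr(\hat m=1)$ does not tend to $1$.*

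**Proof.** Pass to a subsequence on which $np\le b$ for some constant $b$. By Theorem 3.3, $\Pr(\hat\pi_1=0)\to0$. If $\hat m=1$ and $\hat\pi_1>0$, then $\hat{\boldsymbol\pi}=(1,0)$ and $\hat\theta$ is the sample mean $\bar X$.

Keep this scale and change the weights to $(1-n^{-1/2},n^{-1/2})$. The total penalty increases by at most $b$. The density at $X_i$ is multiplied by $1+n^{-1/2}Z_i$, where $Z_i=X_i^2/(2\bar X^2)-1\ge-1$. Since $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, the change in $\ell_n$ for $n\ge4$ is at least

$$W_n=n^{-1/2}\sum_{i=1}^nZ_i-n^{-1}\sum_{i=1}^nZ_i^2 .$$

Optimality of $\hat{\boldsymbol\phi}$ then requires $W_n\le b$, so $\Pr(\hat m=1)\le\Pr(W_n\le b)+o(1)$.

Here $EX_1^k=k!$. By the delta method, $n^{-1/2}\sum_iZ_i$ is asymptotically normal with mean $0$ and variance $\operatorname{Var}(X_1^2/2-2X_1)=1$. By the strong law, $n^{-1}\sum_iZ_i^2\to E(X_1^2/2-1)^2=5$. Thus $W_n$ converges in law to $N(-5,1)$, and $\Pr(W_n\le b)$ tends to a limit less than $1$. ∎

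## References

Barron, A.R., Cover, T.M., 1991. Minimum complexity density estimation. IEEE Trans. Inform. Theory 37, 1034–1054.

Chen, J., 2017. Consistency of the MLE under mixture models. Statist. Sci. 32, 47–63. arXiv:1607.01251.

Fan, J., Li, R., 2001. Variable selection via nonconcave penalized likelihood and its oracle properties. J. Amer. Statist. Assoc. 96, 1348–1360.

Gassiat, E., van Handel, R., 2013. Consistent order estimation and minimal penalties. IEEE Trans. Inform. Theory 59, 1115–1128. arXiv:1002.1280.

Huang, T., Peng, H., Zhang, K., 2017. Model selection for Gaussian mixture models. Statist. Sinica 27, 147–169. arXiv:1301.3558.

Keribin, C., 2000. Consistent estimation of the order of mixture models. Sankhyā Ser. A 62, 49–66.

Lee, S.C.K., Lin, X.S., 2010. Modeling and evaluating insurance losses via mixtures of Erlang distributions. N. Am. Actuar. J. 14, 107–130.

Verbelen, R., Gong, L., Antonio, K., Badescu, A., Lin, X.S., 2015. Fitting mixtures of Erlangs to censored and truncated data using the EM algorithm. ASTIN Bull. 45, 729–758.

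Wong, W.H., Shen, X., 1995. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. Ann. Statist. 23, 339–362.

Yin, C., Lin, X.S., 2016. Efficient estimation of Erlang mixtures using iSCAD penalty with insurance application. ASTIN Bull. 46, 779–799.

Yin, C., Lin, X.S., Huang, R., Yuan, H., 2019. On the consistency of penalized MLEs for Erlang mixtures. Statist. Probab. Lett. doi:10.1016/j.spl.2018.08.004.
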